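# Counterfactual Independence on Prescribed Finite Domains: Constraints and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram implies independences among counterfactual variables. The Ancestral Multi-World Network captures all of them provided that a counterexample may choose the domains of the variables. When the domains are given, as with a binary instrument, further independences hold. We introduce *context networks*, in which d-separation is sound and complete for every acyclic diagram with latent confounding and every prescribed family of finite domains. The criterion covers nested counterfactuals, arbitrary conditioning events, and restrictions on individual response functions such as monotonicity. One model violates all rejected statements simultaneously.

For unrestricted response functions, we also show that deciding independence is in $\Pi_2^p$ and is $\Pi_2^p$-hard under randomized reductions, already for binary variables and seven worlds. Unless the polynomial hierarchy collapses, it therefore cannot be decided by requiring separation in each of exponentially many efficiently constructible graphs. For unnested statements with unrestricted response functions, the problem takes linear time when the treewidth and the number of worlds are bounded, and every valid independence is derivable in the counterfactual calculus.

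## 1. Introduction

Many causal questions concern groups defined by how their members would have behaved. A physician may ask about patients who would take a drug only if encouraged, and an economist about workers who would be employed with or without training. Reasoning about such groups means conditioning on several hypothetical worlds at once. The analyst usually knows more than a causal diagram: it is also known which values each variable can take.

This knowledge changes the constraints. Consider an encouragement $Z$, a treatment $X$ and an outcome $Y$, with the diagram

$$Z\to X\to Y,\qquad X\leftrightarrow Y. \tag{1}$$

Write $X_0,X_1$ for the treatments taken under $do(Z=0)$ and $do(Z=1)$. If $Z$ is binary, then

$$X\perp\!\!\!\perp Y_x\mid X_0,X_1, \tag{2}$$

because within a compliance type the treatment is a function of the randomized encouragement. This fact underlies the analysis of noncompliance (Imbens & Angrist, 1994; Frangakis & Rubin, 2002). It can fail if $Z$ has a third value.

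Correa & Bareinboim (2025, Theorem 2.5) proved that d-separation in the Ancestral Multi-World Network (AMWN) is sound and complete for counterfactual independence. Their construction improves on twin networks (Balke & Pearl, 1994), single-world intervention graphs (Richardson & Robins, 2013) and multi-networks (Shpitser & Pearl, 2007). It rejects (2), since the path $X\leftarrow U_{XY}\to Y_x$ is open. Its completeness must therefore be read as allowing the counterexample to choose the domains.

The first part of this paper removes that proviso and determines the computational price of doing so. The main tool is due to Garrabrant (2021; see also Garrabrant et al., 2024), who characterized the independences that hold under all product distributions on a finite space. Without latent confounding, our criterion is his theorem applied to response functions. We add arbitrary bidirected structure, the algorithms and the complexity classification. The closest hardness result we know is coNP-hardness of independence in graphs labelled with context-specific assumptions (Corander et al., 2019). Our lower bound is one level higher and uses no labels.

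The second part concerns the counterfactual (ctf-) calculus of Correa & Bareinboim. Although its independence rule does not license (2) directly, we show that the full calculus derives every such statement.

The contributions are the following.

1. **Graphical criterion.** We give a sound and complete test on any prescribed finite domains, for nested counterfactuals and arbitrary evidence, together with a single faithful model (Theorem 2.4).
2. **Complexity.** For unrestricted response functions, the problem is $\Pi_2^p$-complete under randomized reductions (Theorem 2.6). Its unnested case takes linear time for bounded treewidth and boundedly many worlds (Theorem 2.8).
3. **Inference rules.** For unrestricted response functions, the ctf-calculus is complete for unnested independences on prescribed domains (Theorem 3.1).

The proofs are in the appendices.

**Definitions and Background.** A causal diagram $\mathcal G$ has vertex set $\mathbf V$, acyclic directed edges, and bidirected edges. Each $V\in\mathbf V$ has parents $\mathbf{Pa}_V$ and a prescribed finite domain $\mathrm{Val}(V)$. A structural causal model (SCM) assigns $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$. The exogenous variables are mutually independent, and two mechanisms share one only if their variables are joined by a bidirected edge.

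**Definition 1.1** (Response functions and units). The *response function* of $V$ is the random map $R_V=f_V(\cdot,\mathbf U_V)$ from $\mathrm{Val}(\mathbf{Pa}_V)$ to $\mathrm{Val}(V)$. A *menu* $\Omega_V$ is a nonempty set of such maps, and it is *unrestricted* if it contains all of them. A *unit* is an element $r$ of $\Omega=\prod_V\Omega_V$. A *model* is an SCM as above with $R_V\in\Omega_V$ for every $V$. It is *positive* if every unit has positive probability.

Menus express assumptions about single mechanisms. Monotonicity, for instance, keeps only the monotone maps. If disjoint sets $\mathbf S,\mathbf T\subseteq\mathbf V$ have no bidirected edge between them, they use disjoint exogenous variables, so

$$R_{\mathbf S}\perp\!\!\!\perp R_{\mathbf T}. \tag{3}$$

The counterfactual $Y_{\mathbf x}(r)$ is computed by fixing $\mathbf X=\mathbf x$ and applying the remaining maps of $r$ in topological order. In a *nested* counterfactual, such as $Y_{x,M_{x'}}$, a subscript may itself be a counterfactual evaluated at $r$. Thus every list of counterfactuals is a function on $\Omega$, and every counterfactual event is a subset of $\Omega$. The *worlds* of an unnested statement are its distinct interventions, including the empty one if it occurs.

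**Definition 1.2** (Validity). Let $A,B$ be functions on $\Omega$ and let $E\subseteq\Omega$ be nonempty. The statement $A\perp\!\!\!\perp B\mid E$ is *valid* if it holds in every model with $P(E)>0$. For a function $C$, the statement $A\perp\!\!\!\perp B\mid C$ is valid if it is valid given each nonempty event $\{C=c\}$, called a *context*.

## 2. Counterfactual Constraints on Prescribed Domains

We first describe how evidence ties mechanisms together (Section 2.1). We then state the criterion (Section 2.2) and study its cost (Section 2.3).

### 2.1. Product Constraints

Take diagram (1) with binary variables. The evidence $X=1$ says that $r_X(r_Z)=1$, which ties $r_X$ to $r_Z$. The stronger evidence $X=X_0=X_1=1$ says only that $r_X$ is the constant map 1. The tie has disappeared, although $X$ is still observed. What matters is how the evidence factorizes as a set of units.

Say that $\mathbf S\subseteq\mathbf V$ *splits* $E$ if, for all $r,r'\in E$, the unit equal to $r$ on $\mathbf S$ and to $r'$ elsewhere is in $E$. Splitting sets are closed under complementation by symmetry, and under intersection by splicing twice. They therefore form a Boolean algebra.

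**Definition 2.1** (Blocks). The *blocks* of $E$ are its minimal nonempty splitting sets. They partition $\mathbf V$, and

$$E=\prod_{\mathbf F\text{ a block}}E_{\mathbf F}, \tag{4}$$

where $E_{\mathbf F}$ is the projection of $E$ on $\mathbf F$. A block is *constrained* if $E_{\mathbf F}\neq\prod_{V\in\mathbf F}\Omega_V$. A function $A$ *reads* $\mathbf F$ if $A(r)\ne A(r')$ for some $r,r'\in E$ that agree outside $\mathbf F$.

By (4), one can move between any two units of $E$ one block at a time without leaving $E$. Hence, on $E$, a function is determined by the blocks it reads. Their union is the conditional history of Garrabrant (2021).

### 2.2. Independence Constraints and the Context Network

Latent confounding can carry dependence from one block to another. The next construction records how.

**Definition 2.2** (Context network). The graph $\mathcal G_E(A,B)$ has a node for each block of $E$ and two further nodes $A$ and $B$.

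- Two blocks are joined by a bidirected edge if $\mathcal G$ has a bidirected edge between them.
- There is an arrow $\mathbf F\to A$ if $A$ reads $\mathbf F$, and likewise for $B$.
- Each constrained block has an additional child of its own. These children form the set $\mathbf O$.

A path from $A$ to $B$ is active given $\mathbf O$ exactly when it has the form

$$A\leftarrow\mathbf F_0\leftrightarrow\cdots\leftrightarrow\mathbf F_k\to B,\qquad k\ge0, \tag{5}$$

with $\mathbf F_1,\dots,\mathbf F_{k-1}$ constrained. Separation also has a description directly in terms of units.

**Definition 2.3** (Certificate). A pair of disjoint sets $\mathbf S,\mathbf T\subseteq\mathbf V$ has the *splice property* if, whenever $r,r'\in E$ and $r''\in\Omega$ agrees with $r$ on $\mathbf S$ and with $r'$ on $\mathbf T$,

$$r''\in E,\qquad A(r'')=A(r),\qquad B(r'')=B(r'). \tag{6}$$

It is a *certificate* if, in addition, no bidirected edge joins $\mathbf S$ to $\mathbf T$.

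**Theorem 2.4** (Counterfactual d-separation on prescribed domains). *Fix a diagram, finite domains and menus. There is a positive model $\mathcal M^\circ$ such that, for all functions $A,B$ on $\Omega$ and all nonempty $E\subseteq\Omega$, the following are equivalent.*

1. *$A\perp\!\!\!\perp B\mid E$ is valid.*
2. *$A\perp\!\!\!\perp B\mid E$ holds in $\mathcal M^\circ$.*
3. *A certificate exists.*
4. *$A$ and $B$ are d-separated by $\mathbf O$ in $\mathcal G_E(A,B)$.*

Compared with the AMWN theorem, the counterexample uses the given domains, respects the menus, and is the same for all statements. Since $\mathcal M^\circ$ is positive, assuming positivity does not change which statements are valid.

*Example 1* (Compliance types). In (2) with binary $Z$, each context fixes $r_X$. All blocks are singletons. The variable $X$ reads at most $\{Z\}$, which has no bidirected edge, and $Y_x$ reads only $\{Y\}$. So (2) is valid. If $Z$ has a third value, the entry $r_X(2)$ remains free. Then $X$ also reads $\{X\}$, and the path $X\leftarrow\{X\}\leftrightarrow\{Y\}\to Y_x$ is active. ∎

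*Example 2* (Monotonicity). Keep diagram (1) with binary variables and condition on $X_0\ne X_1$. Two maps $r_X$ remain, for compliers and defiers. So $X$ reads $\{X\}$ and is not separated from $Y_x$. If the menu excludes defiers, one map remains and the independence is valid. ∎

*Example 3* (A nested counterfactual). Consider $X\to M\to Y$, $X\to Y$ and $M\leftrightarrow T$, with binary variables. Let $E$ be the event $Y_{x,M=0}=Y_{x,M=1}$. It constrains only $r_Y$, and on it $Y_{x,M_{x'}}$ reads only $\{Y\}$. Hence $Y_{x,M_{x'}}\perp\!\!\!\perp T\mid E$ is valid. ∎

### 2.3. The Complexity of Reading Independences

From now on, menus are unrestricted. The problem CTF-IND takes a diagram, domain sizes and three lists $A,B,C$ of possibly nested counterfactuals. It asks whether $A\perp\!\!\!\perp B\mid C$ is valid.

The set $\Omega$ can be doubly exponential in the size of the diagram. Algorithm 1 avoids listing it.

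> **Algorithm 1** CONTEXT-NETWORK$(\mathcal G,A,B,E)$
>
> **Input:** a diagram with domains, lists $A,B$, and a nonempty event $E$ given by a Boolean formula in counterfactual equalities.
>
> **Output:** $\mathcal G_E(A,B)$.
>
> 1. Find $r^0\in E$. Write $r[\mathbf K]$ for the unit equal to $r$ on $\mathbf K$ and to $r^0$ elsewhere. Let $\Pi$ be the partition of $\mathbf V$ into singletons.
> 2. While some $r$ gives different truth values to "$r\in E$" and "$r[\mathbf P]\in E$ for all $\mathbf P\in\Pi$":
>    - If $r\notin E$, find a union $\mathbf K$ of the fewest parts such that $r[\mathbf K]\notin E$.
>    - Otherwise, choose $\mathbf P\in\Pi$ with $r[\mathbf P]\notin E$. Find a union $\mathbf K\supseteq\mathbf P$ of the fewest parts such that $r[\mathbf K]\in E$.
>    - Merge the parts contained in $\mathbf K$.
> 3. Determine which parts are constrained and which are read by $A$ or $B$. Return the graph of Definition 2.2.

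**Lemma 2.5** (Construction). *Algorithm 1 is correct and runs in polynomial time with an NP oracle.*

One might hope to replace the oracle by better rules for merging nodes. The next result shows what stands in the way. Recall that deciding sentences $\forall x\,\exists y\,\varphi(x,y)$, with $\varphi$ Boolean, is complete for $\Pi_2^p$.

**Theorem 2.6** (Complexity). *CTF-IND is in $\Pi_2^p$. For each fixed $d\ge2$, there is a randomized polynomial-time map from sentences $\forall x\,\exists y\,\varphi$ of bit length $N$ to instances of CTF-IND such that:*

- *a false sentence always yields an invalid statement;*
- *a true sentence yields a valid statement with probability at least $1-2^{-N-1}$.*

*These instances have all domains of size $d$, no bidirected edges, in-degree at most two, no nesting, and $2d+3$ worlds. In them, $A$ and $B$ are single factual variables. This restricted problem is also coNP-hard under deterministic reductions.*

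Multi-networks test independence of variables by building one graph for each assignment of values. More generally, call a criterion *enumerative* if a polynomial-time algorithm maps an instance and an index string of polynomial length to a d-separation question, and the criterion accepts when all these separations hold. The AMWN, multi-networks, and their refinements by polynomial-time merging or deletion rules are enumerative.

**Corollary 2.7** (No enumerative criterion). *Unless the polynomial hierarchy collapses to its third level, no enumerative criterion is sound and complete on prescribed domains, even for binary variables, seven worlds and no confounding.*

The hard instances need both small domains and an intricate diagram. Below, treewidth refers to the undirected graph underlying all edges of $\mathcal G$.

**Theorem 2.8** (Tractable cases). *Consider unnested instances of CTF-IND with at most $z$ worlds.*

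1. *Validity is unchanged if a domain with more than $3z$ values is reduced to $3z$ values that include those used in interventions.*
2. *For fixed $z$ and fixed treewidth, validity is decidable in linear time, whatever the domain sizes.*

A counterexample extends to larger domains by never producing the new values. So, by part 1, when every domain has at least $3z$ values, validity is the same as validity over all finite domains. That is the property decided by the AMWN. We have not optimized the constants $3z$ and $2d+3$. Table 1 compares the constructions.

| Method | Complete on all prescribed domains | Cost |
|---|---|---|
| Twin network | No | Linear |
| Multi-networks | No, unless the hierarchy collapses | Exponentially many graphs |
| AMWN | No, by (2) | Linear per world |
| **Context network** | **Yes** | Polynomial with an NP oracle, per context |

*Table 1.* Graphical tests for counterfactual independence.

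## 3. The Counterfactual Calculus on Prescribed Domains

The ctf-calculus (Correa & Bareinboim, 2025, Theorem 3.1) has three rules. We need the following forms, where $\mathbf w_*$ is any conjunction of counterfactual equalities.

- **Rule 1** (consistency): $P(y_{\mathbf{tx}},\mathbf x_{\mathbf t},\mathbf w_*)=P(y_{\mathbf t},\mathbf x_{\mathbf t},\mathbf w_*)$.
- **Rule 2** (independence): sets of counterfactuals that are d-separated in their AMWN are independent.
- **Rule 3** (exclusion): $P(y_{\mathbf{xz}},\mathbf w_*)=P(y_{\mathbf z},\mathbf w_*)$ if $\mathbf X$ contains no ancestor of $Y$ once the edges into $\mathbf Z$ are removed.

Theorem 2.4 supplies the strongest sound replacement for Rule 2. The equality $P(a\mid b,E)=P(a\mid E)$ holds for all values in all models, wherever defined, exactly when $A$ and $B$ are d-separated in $\mathcal G_E(A,B)$. This stronger rule needs no new axiom.

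*Example 4* (Compliance types, continued). Let $E=\{X_0=x_0,X_1=x_1\}$ with binary $Z$. Summing over $Z$ and applying Rule 1, and then Rule 2, gives

$$P(X=a,Y_x=y,E)=\sum_{v:\,x_v=a}P(Z=v,Y_x=y,E)=P(Y_x=y,E)\sum_{v:\,x_v=a}P(Z=v).$$

This factorization is (2). The domain of $Z$ enters through the sum. ∎

**Theorem 3.1** (Completeness for independence). *With unrestricted menus and prescribed finite domains, every valid statement $A\perp\!\!\!\perp B\mid C$ among unnested counterfactuals is derivable from the ctf-calculus and the probability axioms. For each context, Rule 2 is needed for only one independence statement, and that statement is unconditional.*

## 4. Conclusions

We characterized the counterfactual independences implied by a diagram, its finite domains and restrictions on individual response functions (Theorem 2.4). For unrestricted response functions, we determined the complexity of reading them up to randomized reductions (Theorem 2.6). For unnested statements, we also found a linear-time case (Theorem 2.8) and showed that the ctf-calculus derives all the valid ones (Theorem 3.1). We leave open whether $\Pi_2^p$-hardness holds under deterministic reductions, and how few worlds it requires.

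## Impact Statement

This work is theoretical. Its conclusions in an application depend on the correctness of the assumed diagram, domains and menus.

## A. Proof of the Graphical Criterion

### A.1. Product spaces

Let $\Theta=\prod_i\Theta_i$ be finite. For each $i$, introduce a group of indeterminates $(p_{i,t})_{t\in\Theta_i}$. For $D\subseteq\Theta$, set

$$f_D=\sum_{\theta\in D}\prod_ip_{i,\theta_i}.$$

The next lemma and its argument are due to Garrabrant (2021).

**Lemma A.1.** *Let $D\subseteq\Theta$ be nonempty and let $A,B$ be functions on $\Theta$. Put $D_a=D\cap\{A=a\}$ and $D^b=D\cap\{B=b\}$. Suppose that $f_{D_a\cap D^b}f_D=f_{D_a}f_{D^b}$ for all $a,b$. Then there is a set $J$ of coordinates with this property: for $\theta,\theta'\in D$, the point $\theta''=(\theta_J,\theta'_{J^c})$ is in $D$, with $A(\theta'')=A(\theta)$ and $B(\theta'')=B(\theta')$.*

*Proof.* The polynomial $f_D$ is homogeneous of degree one in each group. Its irreducible factors are thus homogeneous in each group, and each group occurs in exactly one factor. Every factor divides every product $f_{D_a}f_{D^b}$. So a factor that fails to divide some $f_{D^b}$ divides all $f_{D_a}$.

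Let $g$ be the product of the factors that divide all $f_{D^b}$, let $J$ index the groups occurring in $g$, and put $g'=f_D/g$. Then $f_{D_a}=u_ag'$ and $f_{D^b}=gv_b$. By degrees, $u_a$ involves only groups in $J$, and $v_b$ only groups outside $J$.

No monomials cancel in a product of polynomials in disjoint variables. Comparing monomials gives, along the partition $(J,J^c)$,

$$D=D'\times D'',\qquad D_a=D'_a\times D'',\qquad D^b=D'\times D''_b$$

for suitable sets. The claim follows. ∎

### A.2. The model $\mathcal M^\circ$

Give each bidirected edge $e$ an exogenous bit $U_e$. Give each $V$ a private exogenous variable $U_V$, ranging over all tables that map the bits of the edges at $V$ to an element of $\Omega_V$. Let $R_V$ be the entry selected by those bits. This defines a product space $\Theta$ of exogenous values and a surjection $\rho:\Theta\to\Omega$.

We choose the exogenous distributions generically, as in Meek (1995). There are finitely many polynomials

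$$f_{D_1\cap D_2}f_D-f_{D_1}f_{D_2},\qquad D_1,D_2\subseteq D\subseteq\Theta.$$

Each is homogeneous in every group, so a nonzero one cannot vanish on the whole product of probability simplices. Its zero set there has measure zero. Choose strictly positive distributions outside the zero sets of all the nonzero ones. The resulting model $\mathcal M^\circ$ is positive, and any independence given an event that holds in it holds as a polynomial identity.

### A.3. Proof of Theorem 2.4

**1 ⇒ 2.** This holds because $\mathcal M^\circ$ is a positive model.

**2 ⇒ 3.** Apply Lemma A.1 to $\rho^{-1}(E)$, $A\circ\rho$ and $B\circ\rho$, obtaining a set $J$ of exogenous variables. Put $\mathbf S_0=\{V:U_V\in J\}$ and $\mathbf T_0=\mathbf V\setminus\mathbf S_0$. Applying the conclusion of the lemma to points whose tables are constant shows that $(\mathbf S_0,\mathbf T_0)$ has the splice property.

Define $\Phi(r)=(A(r),B(r))$ for $r\in E$, and $\Phi(r)=\bot$ otherwise. Call $V$ *relevant* if changing $r_V$ alone can change $\Phi$. Let $\mathbf S$ and $\mathbf T$ consist of the relevant variables of $\mathbf S_0$ and $\mathbf T_0$. Irrelevant coordinates can be changed one at a time without affecting $\Phi$, so $(\mathbf S,\mathbf T)$ also has the splice property.

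We claim that $U_e\in J$ for every bidirected edge $e$ at a variable $V\in\mathbf S$. Choose $r,\tilde r$ that differ only at $V$ and have $\Phi(r)\ne\Phi(\tilde r)$. At least one is in $E$, say $r$. Define two points of $\Theta$.

- In $\theta$, all bits are 0. The table of $V$ returns $r_V$ if $U_e=0$ and $\tilde r_V$ if $U_e=1$. The table of every other $W$ is constantly $r_W$.
- In $\theta'$, all bits are 1, and the table of every $W$ is constantly $r_W$.

Both points map to $r$. If $U_e\notin J$, then $(\theta_J,\theta'_{J^c})$ takes the table of $V$ from $\theta$ and has $U_e=1$, so it maps to $\tilde r$. Lemma A.1 then gives $\Phi(\tilde r)=\Phi(r)$, a contradiction.

Symmetrically, $U_e\notin J$ for every bidirected edge $e$ at a variable of $\mathbf T$. Hence no bidirected edge joins $\mathbf S$ to $\mathbf T$.

**3 ⇒ 1.** Let $\mathcal A_a$ be the projection of $E\cap\{A=a\}$ on $\mathbf S$, and $\mathcal B_b$ that of $E\cap\{B=b\}$ on $\mathbf T$. By (6),

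$$E\cap\{A=a,B=b\}=\{r:r_{\mathbf S}\in\mathcal A_a,\ r_{\mathbf T}\in\mathcal B_b\}. \tag{7}$$

By (3), the probability of this event is a function of $a$ times a function of $b$. This is independence given $E$.

**3 ⇒ 4.** By (6), both $\mathbf S$ and $\mathbf T$ split $E$, so both are unions of blocks. Taking $r=r'$ shows that all blocks outside $\mathbf S\cup\mathbf T$ are unconstrained. Taking $r'=r''\in E$ shows that, on $E$, $A$ depends only on the coordinates in $\mathbf S$. So $A$ reads only blocks in $\mathbf S$, and likewise $B$ reads only blocks in $\mathbf T$. A path (5) would start in $\mathbf S$, end in $\mathbf T$ and stay in their union. It would need a bidirected edge between them, and there is none.

**4 ⇒ 3.** Let $\mathbf S$ be the union of the last blocks of all paths $\mathbf F_0\leftrightarrow\cdots\leftrightarrow\mathbf F_k$, $k\ge0$, in which $A$ reads $\mathbf F_0$ and $\mathbf F_1,\dots,\mathbf F_k$ are constrained. Since there is no active path, $B$ reads no block in $\mathbf S$. Let $\mathbf T$ be the union of the remaining blocks that are constrained or read by $B$.

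Suppose a block in $\mathbf T$ is adjacent to a block in $\mathbf S$. If it is constrained, it belongs to $\mathbf S$. If $B$ reads it, there is an active path. Both are impossible.

Now take $r,r',r''$ as in Definition 2.3. On each constrained block, $r''$ agrees with $r$ or with $r'$, so $r''\in E$ by (4). It agrees with $r$ on all blocks read by $A$, and with $r'$ on all blocks read by $B$. This proves (6). ∎

## B. Proofs of the Complexity Results

### B.1. Proof of Lemma 2.5 and the upper bound

We show that every part of $\Pi$ always lies within a block. This is true initially. In both branches of step 2, the set $\mathbf K$ exists and contains at least two parts.

In the first branch, (4) gives a block $\mathbf F$ with $r[\mathbf K]_{\mathbf F}\notin E_{\mathbf F}$. Then $r[\mathbf K\cap\mathbf F]\notin E$. Since $\mathbf K\cap\mathbf F$ is a union of parts, minimality gives $\mathbf K\subseteq\mathbf F$.

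In the second branch, let $\mathbf F$ be the block containing $\mathbf P$. Splicing $r[\mathbf K]$ with $r^0$ along $\mathbf F$ gives $r[\mathbf K\cap\mathbf F]\in E$. Again $\mathbf K\subseteq\mathbf F$.

The loop thus preserves the invariant and ends after fewer than $|\mathbf V|$ merges. At that point $E$ is a product over the parts. Each part therefore splits $E$, and so is a block.

Each search in steps 1–3 asks for at most two units, or a union of parts, subject to polynomially many evaluations of counterfactuals. In particular, $\mathbf F$ is constrained exactly when $r[\mathbf F]\notin E$ for some $r$. These evaluations inspect polynomially many entries of the response functions. All other entries of the units sought can be set to a default value. The witnesses thus have polynomial size, and an NP oracle finds them, including those with the fewest parts, by prefix search. This proves Lemma 2.5.

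An instance of CTF-IND is valid exactly when, for every $c$, the event $\{C=c\}$ is empty or its context network separates $A$ from $B$. The condition on $c$ is in $\mathrm P^{\mathrm{NP}}$. Hence CTF-IND is in $\mathrm{coNP}^{\mathrm{NP}}=\Pi_2^p$. ∎

### B.2. Simulating a circuit

Let $\Gamma(x,w)$ be a circuit of two-input NAND gates, with $w\in\{0,1\}^h$ and $h\ge2$, whose output is a gate. Put $\Sigma_x=\{w:\Gamma(x,w)=1\}$. Call $\Sigma_x$ *separable* if it is a product along a partition $(J,J^c)$ with $1\in J$ and $h\notin J$. Call it *diagonal* if it equals $\{0^h,1^h\}$.

**Lemma B.1.** *For fixed $d\ge2$, one can construct from $\Gamma$, in polynomial time, an instance with the restrictions of Theorem 2.6 that is valid if every nonempty $\Sigma_x$ is separable, and invalid if some $\Sigma_x$ is diagonal.*

The instance observes the truth tables of the gates in auxiliary worlds. Validity ranges over all contexts, including those with wrong tables. A chain of guards makes the independence hold in every such context.

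*Proof.* All domains are $\{0,\dots,d-1\}$. Write $\hat v=\min(v,1)$, applied coordinatewise to vectors.

**Circuit variables.** Introduce roots $X_i$ and $W_i$ for the inputs and a variable for each gate. Call these variables *wires*. The parents of each gate are a first and a second *buffer* of its own. The only parent of a buffer is the wire that feeds the corresponding input of the gate.

**Worlds.** Use the factual world and two families of interventions.

- For each value $v$, the world $\alpha_v$ sets all wires to $v$.
- The world $\beta_{ab}$ sets all first buffers to $a$ and all second buffers to $b$. Here $a=b$, or $(a,b)$ is $(0,1)$ or $(1,0)$.

There are $1+d+(d+2)=2d+3$ worlds.

**Tests.** A test consists of a variable, a world and a desired value. The tests are:

- each buffer equals $\hat v$ in $\alpha_v$, for every $v$;
- each gate equals $\mathrm{NAND}(a,b)$ in $\beta_{ab}$, for $a,b\in\{0,1\}$;
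- the output gate equals 1 in the factual world.

List them as $(Z_j,\omega_j,v_j)$ for $j=1,\dots,\ell$.

**Guards.** Add roots $K_0,\dots,K_\ell$ and variables $D_0,N_j,D_j,D'_j$ with the arrows

$$W_h\to D_0\leftarrow K_0,\qquad Z_j\to N_j,\qquad K_{j-1}\to D_j\leftarrow N_j\to D'_j\leftarrow K_j.$$

No world intervenes on these new variables. All in-degrees are at most two.

**Statement.** Let $A=W_1$ and $B=K_\ell$, both factual. Let $C$ consist of the factual $X_i$, the factual $D_0$, and, for each $j$:

- $Z_j$, $D_j$ and $D'_j$ in world $\omega_j$;
- for every $v\ne v_j$, the variable $N_j$ in a world that sets $Z_j=v$, namely $\alpha_v$ for a gate and $\beta_{vv}$ for a buffer.

**Analysis.** Fix a context. Let $x$ be its value of the $X_i$, and $z_j$ its value of $Z_j$ in $\omega_j$. After substituting the $z_j$, the context is a conjunction of three kinds of conditions.

(a) Conditions on single response functions. They fix $r_{X_i}$, the tested entries of buffers and gates, and $r_{N_j}(v)$ for $v\ne v_j$.

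(b) A condition fixing the factual output. It involves only wires and buffers.

(c) Conditions fixing

$$r_{D_0}(r_{W_h},r_{K_0}),\qquad r_{D_j}\big(r_{K_{j-1}},r_{N_j}(z_j)\big),\qquad r_{D'_j}\big(r_{N_j}(z_j),r_{K_j}\big).$$

There are no bidirected edges. So a partition $(\mathbf S,\mathbf T)$ with $W_1\in\mathbf S$ and $K_\ell\in\mathbf T$ is a certificate as soon as the context is a conjunction of conditions that each involve one side only.

*Suppose that $z_j\ne v_j$ for some $j$.* Then (a) fixes $r_{N_j}(z_j)$, and we may replace it by a constant in (c). Let $\mathbf T$ consist of $D'_j$, $K_j$, and all $N_i,D_i,D'_i,K_i$ with $i>j$. Let $\mathbf S$ be its complement. Every condition now involves one side only, so this is a certificate.

*Suppose that $z_j=v_j$ for all $j$.* Given (a), the buffers and gates compute $\Gamma$. So (b) is equivalent to $\hat w\in\Sigma_{\hat x}$, where $w=(r_{W_i})_i$. In particular, $\Sigma_{\hat x}$ is nonempty. If it is separable along $(J,J^c)$, then (b) becomes one condition on each side. The set $\mathbf S=\{W_i:i\in J\}$ and its complement form a certificate, since $W_h$ is the only $W_i$ occurring in (c).

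By Theorem 2.4, these two cases prove the first assertion.

For the second, let $\Sigma_x$ be diagonal. Consider the model that fixes the $X_i$ to $x$ and gives the buffers and gates fixed tables with the desired entries. Let each of $D_0,D_j,D'_j$ return 0 if its parents agree and 1 otherwise. Set $R_{N_j}(v)=0$ for $v\ne v_j$. Let all $W_i$, $K_j$ and $R_{N_j}(v_j)$ be independent fair bits.

Take the context in which the $X_i$ equal $x$, every test succeeds, and all remaining observations are 0. It occurs exactly when all the fair bits are equal. Given this context, $A=B$ is a fair bit, so the independence fails. ∎

### B.3. Proof of the lower bounds in Theorem 2.6

For deterministic coNP-hardness, take $\Gamma(x,w_1,w_2)=\varphi(x)\wedge[w_1=w_2]$. By Lemma B.1, the instance is valid exactly when $\varphi$ is unsatisfiable.

Now consider $\forall x\,\exists y\,\varphi(x,y)$, where we may assume $x,y\in\{0,1\}^n$ with $1\le n\le N$. The idea is to encode the witness $y$ in the partition along which a context factorizes.

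For a predicate $\psi$ on $\{0,1\}^n$, define a set of triples $(s,u,t)$ by

$$Q_\psi=\{(0,0^n,0),(1,1^n,1)\}\ \cup\ \bigcup_{y:\,\psi(y)}\{(1,y,0),(0,\neg y,1)\},$$

where $\neg y$ is the bitwise complement. If $\psi$ has no solution, $Q_\psi$ forces all coordinates to be equal. If $\psi$ has exactly one solution $y$, then $Q_\psi$ is defined by

$$u_i=s\ \text{ when } y_i=1,\qquad u_i=t\ \text{ when } y_i=0. \tag{8}$$

To obtain unique solutions we use the isolation method of Valiant & Vazirani (1986). Choose $k$ uniformly from $\{2,\dots,n+1\}$, and then a uniformly random affine map $H:\mathbb F_2^n\to\mathbb F_2^k$. Let $T\subseteq\mathbb F_2^n$ be nonempty. For some $k$, the number $\mu=|T|2^{-k}$ lies in $[1/4,1/2]$. For that $k$, pairwise independence shows that $H$ has exactly one zero in $T$ with probability at least $\mu-\mu^2>1/8$. The overall probability is at least $1/(8n)$.

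Draw $m=8n(n+N+1)$ such maps $H_j$ independently, and put $\psi_{x,j}(y)=\varphi(x,y)\wedge[H_j(y)=0]$. For $w=(s_0,u^1,s_1,\dots,u^m,s_m)$, let

$$\Gamma(x,w)=\bigwedge_{j=1}^m\big[(s_{j-1},u^j,s_j)\in Q_{\psi_{x,j}}\big].$$

This circuit has polynomial size. Apply Lemma B.1 to it.

If the sentence is false, some $x$ has no witness. Then $\Sigma_x$ is diagonal, and the instance is invalid.

If the sentence is true, the probability that for some $x$ no $\psi_{x,j}$ has a unique solution is at most

$$2^n\Big(1-\frac1{8n}\Big)^m\le2^ne^{-(n+N+1)}\le2^{-N-1}.$$

Outside that event, fix $x$ and choose $j$ such that $\psi_{x,j}$ has a unique solution $y$. Let $J$ contain all coordinates of $w$ up to $s_{j-1}$, together with the $u^j_i$ for which $y_i=1$. Earlier conjuncts of $\Gamma$ involve only $J$, later ones only $J^c$, and the $j$th factorizes by (8). So every $\Sigma_x$ is separable, and the instance is valid. ∎

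### B.4. Proof of Corollary 2.7

The instances accepted by an enumerative criterion form a language in coNP, since an index at which separation fails certifies rejection.

The random choices in Appendix B.3 depend only on $n$ and $N$. There are at most $2^N$ sentences of length $N$. By the union bound, for each $n\le N$ some choice makes the reduction correct on all of them with that $n$. Supply these choices as advice, and take $d=2$.

A sound and complete enumerative criterion would then give $\Pi_2^p\subseteq\mathrm{coNP/poly}$, and hence $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. By Yap (1983), the latter inclusion collapses the polynomial hierarchy to its third level. ∎

### B.5. Proof of Theorem 2.8

Fix disjoint sets $\mathbf S,\mathbf T$. For each $V$, let $\sim_V$ be the equivalence relation on $\{1,2,3\}$ that identifies 1 with 3 if $V\in\mathbf S$, identifies 2 with 3 if $V\in\mathbf T$, and makes no other identifications.

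A *record* assigns a value $v(k,j,V)\in\mathrm{Val}(V)$ to each row $k\in\{1,2,3\}$, world $j$ and variable $V$, subject to two conditions.

- If world $j$ intervenes on $V$, then $v(k,j,V)$ is the intervention value.
- Suppose that neither $j$ nor $j'$ intervenes on $V$, that $k\sim_Vk'$, and that $v(k,j,P)=v(k',j',P)$ for every parent $P$ of $V$. Then $v(k,j,V)=v(k',j',V)$.

Three units $r,r',r''$ with $r''_{\mathbf S}=r_{\mathbf S}$ and $r''_{\mathbf T}=r'_{\mathbf T}$ produce a record. Conversely, a record defines a partial response function for each class of $\sim_V$. Extending these arbitrarily gives three such units that produce it.

Say that a record *refutes* $(\mathbf S,\mathbf T)$ at $c$ if rows 1 and 2 have $C=c$ and row 3 violates (6). By Theorem 2.4, validity is equivalent to the following statement, in which empty events $\{C=c\}$ pass vacuously.

> (∗) For every $c$, there are disjoint $\mathbf S,\mathbf T$, with no bidirected edge between them, that no record refutes at $c$.

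**Part 1.** Refutation is invariant under permutations of $\mathrm{Val}(V)$ that fix the intervention values. Such a permutation moves any $c$ into the reduced domain, so it suffices to consider those $c$.

A refuting record uses at most $3z$ values of $V$. These include the intervention values and the values of $V$ in $c$. A permutation fixing both kinds of values therefore moves the record into the reduced domain. Conversely, a record over the reduced domain is a record over the original one. So (∗) is unchanged.

**Part 2.** Reduce all domains as in part 1 and rename their values as initial segments of the integers. Label each vertex with its domain size, its intervention values, and the worlds in which it occurs in $A$, $B$ and $C$. The number of labels depends only on $z$.

The objects $c$, $(\mathbf S,\mathbf T)$ and a record are vertex colorings with boundedly many colors. All the conditions above are first-order in these colors, the labels and the two edge relations. Thus (∗) is a monadic second-order sentence that depends only on $z$.

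A fixed sentence of this kind can be evaluated in linear time on labelled graphs of bounded treewidth (Courcelle, 1990; Arnborg et al., 1991). The required tree decomposition can also be found in linear time (Bodlaender, 1996). ∎

## C. Proof of Theorem 3.1

The response function $R_V$ is the list of counterfactuals $V_{\mathbf{pa}}$ over all values $\mathbf{pa}$ of its parents. So $R=r$ is a conjunction of counterfactual equalities. We first derive

$$P\big(R=r,\ V_{\mathbf x}=V_{\mathbf x}(r)\big)=P(R=r) \tag{9}$$

by induction on $V$ in topological order. If $V\in\mathbf X$, then $V_{\mathbf x}$ denotes a constant and there is nothing to derive.

Otherwise, let $\mathbf P=\mathbf{Pa}_V\setminus\mathbf X$ and $\mathbf p=\mathbf P_{\mathbf x}(r)$. Let $\mathbf{pa}$ be the parent values given by $\mathbf x$ and $\mathbf p$, and put $v=r_V(\mathbf{pa})=V_{\mathbf x}(r)$. Then

$$
\begin{aligned}
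P(R=r)&=P(R=r,\ V_{\mathbf{pa}}=v,\ \mathbf P_{\mathbf x}=\mathbf p)&&\text{(induction)}\\
&=P(R=r,\ V_{\mathbf{xp}}=v,\ \mathbf P_{\mathbf x}=\mathbf p)&&\text{(Rule 3)}\\
&=P(R=r,\ V_{\mathbf x}=v,\ \mathbf P_{\mathbf x}=\mathbf p)&&\text{(Rule 1)}\\
&=P(R=r,\ V_{\mathbf x}=v)&&\text{(induction)}.
\end{aligned}
$$

The first line also uses that $V_{\mathbf{pa}}=v$ is a conjunct of $R=r$. Rule 3 applies because, once the edges into $\mathbf{Pa}_V$ are removed, the only proper ancestors of $V$ are its parents.

By (9) and total probability over the prescribed domains, the probability of any unnested counterfactual event is derivably the sum of $P(R=r)$ over its units.

Now fix a context $E$ of a valid statement. Theorem 2.4 provides a certificate $(\mathbf S,\mathbf T)$. In the AMWN of $R_{\mathbf S}$ and $R_{\mathbf T}$, each node $V_{\mathbf{pa}}$ has only exogenous parents, and the two sides share none. Rule 2 therefore gives $R_{\mathbf S}\perp\!\!\!\perp R_{\mathbf T}$. Together with (7), this yields

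$$P(a,b,E)=P(R_{\mathbf S}\in\mathcal A_a)\,P(R_{\mathbf T}\in\mathcal B_b).$$

Summing over $a$, over $b$, and over both gives $P(a,b,E)\,P(E)=P(a,E)\,P(b,E)$, which is the required independence. ∎
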